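# Constant-factor solutions of dynamic portfolio rebalancing in factor models

Claude

*Autonomous unpublished manuscript*

We study repeated portfolio rebalancing with proportional transaction costs and a quadratic penalty on tracking error. The covariance matrix and the cost rates are fixed, the target path is exogenous, and there are no position limits. We show that a model with $r$ factors and $m$ linear equality constraints can be replaced by separate single-asset problems, one for each basket in a fixed list, at the price of multiplying transaction costs by $O((r+m)^2)$. This multiplier does not depend on the number of assets, the horizon, the volatilities, the loadings or the cost rates. For the one-factor model with cash it is at most 9. As a result, a closed-form rule that uses no forecasts is within a factor $O((r+m)^2)$ of the best strategy in hindsight on every target path. We prove that no rule can guarantee a factor below $r$. We also obtain explicit bands with a guarantee for Brownian targets, and extend the results to nested factor models of bounded depth.

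Keywords: Dynamic portfolio rebalancing; Transaction costs; Factor models; Competitive analysis

JEL Classification: G11, C61

## 1. Introduction

An investor who rebalances today knows that she will rebalance again. A deviation that is cheap to carry for a day may be expensive to carry for a year, and a hedge bought now may have to be sold next week. A good rule must weigh these effects for many correlated assets at once, usually without a reliable model of the future.

For a single date the problem is well understood. Liu (2019) minimizes tracking error plus proportional costs, and characterizes the solution for uncorrelated assets, equally correlated assets and a one-factor model, each with and without cash. That paper closes by suggesting nested covariance models and by asking whether its approach can reach continuous time.

The dynamic problem is much harder. It is classical for one risky asset (Davis and Norman 1990), and it separates for uncorrelated assets (Liu 2004). With correlated assets, even the small-cost limit is a free boundary problem in $n$ dimensions, for which no explicit solution is known in general (Possamaï, Soner and Touzi 2015). Tractability has been recovered by making costs quadratic (Gârleanu and Pedersen 2013) or by a mean-field approximation (Emschwiller, Petit and Bouchaud 2019).

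If no probabilistic model is assumed, the problem is an instance of convex function chasing. There a rule is judged by the worst-case ratio of its cost to the optimal cost in hindsight. For one asset this ratio is constant (Bansal et al. 2015), and for $n$ assets the general guarantee is $n+1$ (Sellke 2020). Argue, Gupta and Guruganesh (2020) remove the dependence on $n$ when the penalty is well conditioned relative to the movement norm, or is confined to a low-dimensional affine subspace. A factor model with proportional costs meets neither condition. To our knowledge, no guarantee independent of $n$ and of the parameters was known even for one factor.

Why should such a guarantee exist? Correlation can always be removed by trading principal components, but then one trade in one asset may be recorded as many offsetting trades in expensive portfolios. The main idea of this paper is to use more portfolios than there are assets. With this freedom, a factor model can be made exactly separable in risk while remaining separable in cost up to a constant.

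**Our contributions.** Our first contribution is a reduction. We define a *basket system* and its *inflation* $\rho$, and show that managing each basket as a single asset loses a factor of at most $\rho$. This gives a closed-form rule within $3\rho$ of the hindsight optimum on every target path. For Brownian targets it gives explicit bands within $\rho^{2/3}$ of the optimal long-run cost.

Our second contribution is an explicit system of pair trades for the one-factor model. Its inflation is at most 9 with cash and 81 without.

Our third and main contribution is that every model with $r$ factors and $m$ linear equality constraints has a basket system with inflation $O((r+m)^2)$. Polynomial growth cannot be avoided, because no rule of any kind can guarantee a ratio below $r$ against hindsight.

Our final contribution covers nested models, in which the total number of factors may be of order $n$. Table 1 collects the bounds. All of them assume a fixed covariance matrix, fixed cost rates, an exogenous target and no position limits.

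Table 1. Upper bounds on the inflation $\rho$.

| Covariance model | Cash available | Cash not available |
|---|---|---|
| Uncorrelated | $1$ | $9$ |
| One factor, or same positive correlation | $9$ | $81$ |
| $r$ factors, or same negative correlation ($r=1$) | $Cr^2$ | $C(r+1)^2$ |
| $H$ nested levels, $r$ factors per group | $\min(9^r,Cr^2)^H$ | $9\min(9^r,Cr^2)^H$ |

Notes: $C$ is an absolute constant. No entry depends on the number of assets or on the horizon.

Section 2 sets up the problem and proves the reduction. Sections 3, 4 and 5 treat one-factor, multi-factor and nested models, and Section 6 concludes. The longer proofs are in the appendix.

## 2. An analytical approach to dynamic rebalancing

We use the following variables, where $t=1,\dots,T$.

| Symbol | Meaning |
|---|---|
| $V$ | the positive definite $n$ by $n$ covariance matrix |
| $c_i>0$ | the proportional cost of trading asset $i$ |
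| $\lVert x\rVert=\sum_i c_i\lvert x_i\rvert$ | the cost of the trade $x$ |
| $X\neq\{0\}$ | the subspace of permitted trades, of codimension $m$ |
| $\theta_t\in X$ | the target portfolio at date $t$ |
| $x_t\in X$ | the portfolio after trading at date $t$ |
| $k_t>0$ | the tolerance for tracking error at date $t$ |

Portfolios are measured from the initial portfolio, so $x_0=0$. When cash is available, $X=\mathbb R^n$. When it is not, $X=\{x:\sum_i x_i=0\}$.

At date $t$ the investor observes $\theta_t$ and $k_t$ and then chooses $x_t$. Her total cost is the objective of Liu (2019) summed over dates:

$$J(x)=TE(x)+TC(x),\tag{1}$$

$$TE(x)=\sum_t\frac{(x_t-\theta_t)^\top V(x_t-\theta_t)}{2k_t},\qquad TC(x)=\sum_t\|x_t-x_{t-1}\|.$$

A drift in the portfolio weights that does not depend on the strategy is equivalent to an opposite move of the target. Return forecasts $\mu_t$ are also covered. With cash, take $\theta_t=k_tV^{-1}\mu_t$, and $J$ becomes the shortfall from frictionless mean-variance performance.

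Repeating the one-period solution does not give a bounded ratio, even for one asset. Take $V=c_1=k_t=1$ and any fixed no-trade band of half-width $w>0$. On the path $\theta_t=w$ the band costs $Tw^2/2$, while trading once costs $w$. On the path $\theta_t=2w(-1)^t$ it costs at least $Tw$, while never trading costs $2Tw^2$. One of these two ratios is at least $\sqrt T/2$.

### 2.1. Basket systems

**Definition.** A *basket system with inflation at most $\rho$* is a finite list of nonzero vectors $u_j\in X$ such that, for every $x\in X$,

$$x=\sum_j (u_j^\top Vx)\,u_j,\tag{2}$$

$$\sum_j\|u_j\|\,|u_j^\top Vx|\le\rho\|x\|.\tag{3}$$

We call $u_j^\top Vx$ the *exposure* of $x$ to basket $j$. Condition (2) says that a portfolio can be rebuilt from its exposures. Condition (3) says that buying the pieces separately costs at most $\rho$ times as much as buying the portfolio. The triangle inequality gives $\rho\ge1$. Zero vectors that arise in our constructions are discarded.

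In other terminology, the baskets form a tight frame for $V$. They also exhibit the pair of norms as a retract of a weighted $(\ell_1,\ell_2)$ pair, in the sense of interpolation theory (Bergh and Löfström 1976).

For uncorrelated assets with cash, the baskets $e_i/\sqrt{V_{ii}}$ have inflation 1. If a model splits into uncorrelated blocks with no constraint linking them, the union of their systems is a system, and its inflation is at most the largest of theirs.

### 2.2. A framework to analyze the dynamic problem

Put $\gamma_j=\|u_j\|$ and $\theta_{j,t}=u_j^\top V\theta_t$. To basket $j$ we attach the single-asset objective

$$J_j(y)=\sum_t\left[\frac{(y_t-\theta_{j,t})^2}{2k_t}+\gamma_j|y_t-y_{t-1}|\right],\qquad y_0=0.$$

**THEOREM 2.1** *Given a basket system with inflation at most $\rho$:*

*(a) for any scalar paths $y_j$, we have $J\big(\sum_j y_ju_j\big)\le\sum_jJ_j(y_j)$;*

*(b) for any path $\xi$ in $X$, we have $\sum_jJ_j(u_j^\top V\xi)\le TE(\xi)+\rho\,TC(\xi)$.*

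*Proof* Multiplying (2) by $x^\top V$ gives

$$x^\top Vx=\sum_j(u_j^\top Vx)^2,\qquad x\in X.\tag{4}$$

Part (b) follows from (4) and (3).

For (a), let $z=\sum_ja_ju_j$. By Cauchy–Schwarz and (4),

$$z^\top Vz=\sum_ja_j\,u_j^\top Vz\le\Big(\sum_ja_j^2\Big)^{1/2}(z^\top Vz)^{1/2},$$

so $z^\top Vz\le\sum_ja_j^2$. By (2), the choice $a_j=y_{j,t}-\theta_{j,t}$ makes $z$ the deviation from target at date $t$. This bounds the tracking terms, and the triangle inequality bounds the trading terms. ∎

The theorem holds path by path, and both maps between portfolios and exposures use only current information. So in any stochastic model for $(\theta_t,k_t)$, optimizing each basket separately is within a factor $\rho$ of the optimal adapted strategy.

Without a model, we apply the memoryless rule of Bansal et al. (2015) to each basket. For a quadratic penalty it has a closed form.

**Algorithm 1**

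1. Initialize $y_{j,0}=0$ for every basket.
2. At date $t$, for every basket, compute the gap $\Delta=|\theta_{j,t}-y_{j,t-1}|$. Move $y_j$ toward $\theta_{j,t}$ until the remaining gap is
$$2\Big(\sqrt{k_t^2\gamma_j^2+k_t\gamma_j\Delta}-k_t\gamma_j\Big).$$
3. Hold $x_t=\sum_jy_{j,t}u_j$.

**THEOREM 2.2** *Given a basket system with inflation at most $\rho$, for every horizon, every sequence $(\theta_t,k_t)$ and every path $\xi$ in $X$ with $\xi_0=0$, Algorithm 1 satisfies*

$$J(x)\le3\,TE(\xi)+3\rho\,TC(\xi)\le3\rho\,J(\xi).$$

*Proof* By Theorem 2.1 it suffices to show $J_j(y_j)\le3J_j(\eta)$ for every scalar path $\eta$ with $\eta_0=0$. We recall the argument of Bansal et al. (2015), dropping the index $j$.

Let $F=(y_t-\theta_t)^2/(2k_t)$. Step 2 solves the equation $\gamma|y_t-y_{t-1}|=F/2$, so the rule pays $3F/2$ at date $t$. Use the potential $3\gamma|y-\eta|$, and move $\eta$ first. This raises the potential by at most $3\gamma|\eta_t-\eta_{t-1}|$.

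If $F=0$, the rule neither moves nor pays. Otherwise assume by symmetry that $y_{t-1}<y_t<\theta_t$. If $\eta_t\ge y_t$, the move of $y$ lowers the potential by $3F/2$, which covers the payment. If $\eta_t<y_t$, then $\eta$ pays at least $F$ for tracking, while the payment plus the rise in potential is at most $3F$. Summing over $t$ proves the claim. ∎

### 2.3. Equation of the bands in continuous time

Now let $\theta_t$ be a driftless Brownian motion in $X$, started at zero, with any covariance rate $\Omega$. Let $k$ be constant. A strategy is an adapted, right-continuous process of finite variation in $X$, started from zero. Its long-run cost is

$$\limsup_{T\to\infty}\frac1T\,\mathbb E\left[\int_0^T\frac{(x_t-\theta_t)^\top V(x_t-\theta_t)}{2k}\,dt+\int_{[0,T]}\|dx_t\|\right].$$

Define

$$a_j=u_j^\top V\Omega Vu_j,\qquad w_j=\Big(\tfrac32k\gamma_ja_j\Big)^{1/3},\qquad\Lambda=\sum_j\frac{w_j^2}{2k}.\tag{5}$$

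The *band rule* holds $\sum_jy_{j,t}u_j$, and trades basket $j$ just enough to keep $|y_{j,t}-\theta_{j,t}|\le w_j$.

**THEOREM 2.3** *Given a basket system with inflation at most $\rho$, the band rule has long-run cost at most $\Lambda$. Every strategy has long-run cost at least $\rho^{-2/3}\Lambda$.*

The proof is in the appendix. No relation between $\Omega$ and $V$ is needed. It remains to construct basket systems with small inflation.

## 3. The one-factor covariance matrix model

Let $D$ be diagonal with entries $d_i>0$.

**THEOREM 3.1** *In each of the following cases there is a basket system with inflation at most 9 and at most $n(n+1)/2$ baskets:*

*(a) $V=D+\sigma^2\beta\beta^\top$ with $\sigma>0$, and $X=\mathbb R^n$;*

*(b) $V=D$ and $X=\{x:\beta^\top x=0\}$.*

*Proof* Assets with $\beta_i=0$ form a separate uncorrelated block. For the others, use $\beta_ix_i$ as the coordinate. This replaces $c_i$ by $c_i/|\beta_i|$ and $d_i$ by $d_i/\beta_i^2$, and lets us assume $\beta_i=1$.

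In case (a), add a fictitious asset with position $-\sum_ix_i$, variance $\sigma^2$ and cost zero. This preserves both risk and cost. So in both cases the covariance is a diagonal matrix $D$, the constraint is $\sum_ix_i=0$, and at most one asset is free to trade.

Put $p_i=1/d_i$. Assign asset $i$ to class $\ell\in\mathbb Z$ if $2^{\ell-1}<c_i\le2^\ell$, and assign the free asset to class $-\infty$. Define

$$P_\ell=\sum_{\text{class}(i)\le\ell}p_i,\qquad h_\ell=\frac1{P_\ell}\sum_{\text{class}(i)\le\ell}p_ie_i.$$

Thus $h_\ell$ is the minimum-variance portfolio of the assets in classes up to $\ell$.

Fix a nonempty finite class $\ell$. Its *members* are its assets, together with one pooled member $*$ if cheaper assets exist. The pooled member has

$$e_*=h_{\ell-1},\qquad p_*=P_{\ell-1},\qquad c_*=\|h_{\ell-1}\|\le2^{\ell-1}.$$

For each unordered pair of members we take the basket

$$u_{ab}=\sqrt{p_ap_b/P_\ell}\;(e_a-e_b).\tag{6}$$

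There are at most $n(n+1)/2$ baskets in all.

We first check (2). Within class $\ell$,

$$\sum_{\{a,b\}}u_{ab}u_{ab}^\top=\sum_{\text{class}(i)=\ell}p_ie_ie_i^\top+P_{\ell-1}h_{\ell-1}h_{\ell-1}^\top-P_\ell h_\ell h_\ell^\top,$$

where the middle term is absent if there is no pooled member. The sum over classes telescopes to $D^{-1}-Phh^\top$, where $P$ and $h$ refer to all assets. Since $Ph^\top Dx=\sum_ix_i=0$, this matrix maps $Dx$ to $x$.

Next we check (3). Write $x_*=\sum_{\text{class}(i)<\ell}x_i$. Then $e_a^\top Dx=x_a/p_a$ for every member $a$, and so

$$\sum_{\{a,b\}}\|u_{ab}\|\,|u_{ab}^\top Dx|\le\sum_{\{a,b\}}(c_a+c_b)\frac{p_b|x_a|+p_a|x_b|}{P_\ell}\le\sum_a(c_a+2^\ell)|x_a|.$$

The constraint gives $|x_*|\le\sum_{\text{class}(i)\ge\ell}|x_i|$. Summing over classes, an asset $i$ of class $\ell$ is charged at most

$$c_i+2^\ell+\sum_{\ell'\le\ell}\tfrac32\,2^{\ell'}=c_i+4\cdot2^\ell<9c_i$$

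per unit of $|x_i|$. The free asset is never charged. ∎

### 3.1. Cash is available

Case (a) includes assets with a common correlation $\varrho\in(0,1)$. If their volatilities are $s_i$, take $d_i=(1-\varrho)s_i^2$, $\beta_i=s_i$ and $\sigma^2=\varrho$.

The baskets (6) have a simple meaning. Assets are grouped by cost per unit of beta. Each asset is paired with the others in its group, and with a hedge made of cheaper assets. Algorithm 1 is then within a factor 27 of hindsight, and the band rule is within $9^{2/3}<4.4$ of the optimum.

### 3.2. Cash is not available

Case (b) with $\beta_i=1$ covers uncorrelated assets without cash. To combine a factor with the budget constraint, we treat existing baskets as new uncorrelated assets.

**THEOREM 3.2** *Let the columns $u_j$ of a matrix $U$ form a basket system for $(V,X)$ with inflation at most $\rho$. Put $V'=V+BB^\top$ and $X'=\{x\in X:Ax=0\}$. Consider the auxiliary model with*

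$$\widehat V=I+U^\top BB^\top U,\qquad\widehat X=\{y:AUy=0\},$$

*and cost rates $\gamma_j=\|u_j\|$. If $\{v_l\}$ is a basket system for it with inflation at most $\hat\rho$, then $\{Uv_l\}$ is a basket system for $(V',X')$ with inflation at most $\rho\hat\rho$.*

*Proof* Each $Uv_l$ lies in $X'$. Take $x\in X'$ and let $y=U^\top Vx$. By (2), $Uy=x$, so $y\in\widehat X$. Moreover

$$(Uv_l)^\top V'x=v_l^\top y+v_l^\top U^\top BB^\top Uy=v_l^\top\widehat Vy.$$

Applying $U$ to the expansion (2) of $y$ therefore gives the expansion (2) of $x$. Finally, $\|Uv_l\|\le\sum_j\gamma_j|v_{l,j}|$, so the left side of (3) is at most $\hat\rho\sum_j\gamma_j|y_j|\le\hat\rho\rho\|x\|$. ∎

The one-factor model without cash thus has inflation at most 81. Adding factors and constraints one at a time gives $9^{r+m}$ in general. The next section replaces this exponential bound by a quadratic one.

## 4. The multi-factor covariance matrix model

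Suppose that $V=D+E$, where $D$ is diagonal with positive entries and $E$ is symmetric of rank at most $r$. We do not require $E$ to be positive semidefinite, so a common negative correlation is included. Put $q=r+m$, and assume $q\ge1$ and $n\ge2$.

**THEOREM 4.1** *Every such model has a basket system with inflation at most $Cq^2$, where $C$ is an absolute constant. Algorithm 2 below constructs one.*

With several factors there is no single ordering of the assets by hedging cost. Instead we first construct baskets that are cheap on average over the assets, for any given weighting $\lambda$. We then combine several weightings.

### 4.1. Construction of the baskets

Let $\lambda$ be a probability vector with positive entries, and put $v_i=\sqrt{\lambda_i}$. Change coordinates by $x_i=v_i\tilde x_i/c_i$, so that

$$\|x\|=\sum_iv_i|\tilde x_i|,\qquad\sum_iv_i^2=1.$$

Let $\widetilde V,\widetilde D,\widetilde X$ denote $V,D,X$ in the new coordinates. Let $\Pi$ be the orthogonal projection onto $\widetilde X$, and put $W=\Pi\widetilde V\Pi$. Let $z_l$ be an orthonormal basis of $\widetilde X$ consisting of eigenvectors of $W$, with eigenvalues $\nu_l>0$. For $s>0$ define

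$$G_s=s(sI+W)^{-1}\Pi.\tag{7}$$

This matrix solves a one-period rebalancing problem with quadratic trading costs, and $s$ measures how large those costs are. Set

$$\mathcal S=\{2^{l/n}:l\in\mathbb Z\}\cap\Big[\frac{\nu_{\min}}{4n},\,4n\nu_{\max}\Big],\qquad\omega=\frac{30\ln2}{n+1/2},$$

$$\kappa(\nu)=\omega\sum_{s\in\mathcal S}\frac{s^3\nu^3}{(s+\nu)^6}.$$

The appendix shows that $1-2/n\le\kappa(\nu_l)\le1$. In the new coordinates, the baskets for $\lambda$ are

$$\sqrt{\omega/s}\;G_s^2(I-G_s)e_i\quad(s\in\mathcal S,\ 1\le i\le n),\qquad\sqrt{\frac{1-\kappa(\nu_l)}{\nu_l}}\;z_l.\tag{8}$$

The first family is a discrete version of the reproducing formula of Calderón (1964). The second corrects the discretization error. Writing $\tilde u_j$ for these vectors, the *load* on asset $i$ is

$$g_i=\frac1{v_i}\sum_j\|u_j\|\,|(W\tilde u_j)_i|.\tag{9}$$

The inflation is at most $\max_ig_i$. The main estimate, proved in the appendix, is

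$$\sum_i\lambda_ig_i\le K:=21\big(136q+\tfrac12\big)^2+2.\tag{10}$$

To control every load at once we use multiplicative weights (see Arora, Hazan and Kale 2012).

**Algorithm 2**

1. Initialize $\Gamma_i=0$ for every asset, and put $N=\lceil n\ln n\rceil$.
2. Repeat $N$ times:
   (1) Let $p$ be the probability vector proportional to $\exp(\Gamma_i/(2nK))$, and put $\lambda_i=p_i/2+1/(2n)$.
   (2) Form the baskets (8) for $\lambda$, and add their loads $g_i$ to $\Gamma_i$.
3. Return the baskets from all rounds, in the original coordinates, each divided by $\sqrt N$.

The algorithm runs once, before trading starts. The number of arithmetic operations and eigendecompositions is polynomial in $n$ and in the logarithm of the condition number of the matrix $(V_{ij}/(c_ic_j))$.

Our proof gives $C=2.4\times10^6$, which we have not tried to optimize. The theorem is therefore a statement about growth rates. For a particular model, the algorithm also returns the certificate $\rho\le\max_i\Gamma_i/N$.

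### 4.2. The number of factors cannot be ignored

**THEOREM 4.2** *For every $r\ge1$ and $\delta>0$ there are an $r$-factor model with cash and $2^r$ assets, a horizon, and a random target path with the following properties. The optimal cost in hindsight is always at most $1+\delta$. Every rule that does not see the future, randomized or not, has expected cost at least $r-\delta$.*

The proof is in the appendix. It realizes the hypercube example from convex body chasing (Friedman and Linial 1993; see also Sellke 2020) with a single fixed covariance matrix.

Hence the best ratio that can be guaranteed for all $r$-factor models with cash lies between $r$ and $3Cr^2$. By Theorem 2.2, no bound on the inflation that holds for all such models can be below $r/3$.

## 5. Hierarchically nested covariance models

Consider $H$ partitions of the assets, each refining the next, such as industries, sectors and regions. Each group $g$ at each level has a loading matrix $B_g$ with at most $r$ columns, which vanishes outside the rows in $g$. The covariance matrix is

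$$V=D+\sum_{\text{levels}}\ \sum_gB_gB_g^\top.\tag{11}$$

**THEOREM 5.1** *Let $\rho_r=\min(9^r,Cr^2)$. Model (11) has a basket system with inflation at most $\rho_r^H$ when cash is available, and at most $9\rho_r^H$ when it is not.*

*Proof* Start with $D$, which has inflation 1, and add the levels from finest to coarsest. Just before a level is added, the covariance matrix is block diagonal over the groups of that level, and each block has its own basket system.

Apply Theorem 3.2 within each group. The auxiliary model is diagonal plus $r$ factors, so by Sections 3.2 and 4 the inflation is multiplied by at most $\rho_r$. Taking the union over groups does not increase it. The budget constraint costs one more factor of 9, by Theorems 3.2 and 3.1(b). ∎

## 6. Concluding remarks

Factor structure makes dynamic rebalancing nearly as simple as it is for uncorrelated assets. The investor computes a list of baskets once, manages each by a single-asset rule, and nets the trades. Her loss relative to the optimum is bounded by a factor that depends only on the numbers of factors and constraints, or on the depth and the factors per group in a nested model. The guarantee concerns tracking and trading costs, and is not a multiplicative guarantee on net profit.

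Several questions remain open. We have not closed the gap between $r$ and $r^2$, and we do not know whether the dependence on depth in Theorem 5.1 can be made polynomial. Position limits, changing factor loadings and weight drift that depends on the strategy are outside our model. It would be useful to know which of them still allow a guarantee independent of the number of assets.

## References

Argue, C.J., Gupta, A. and Guruganesh, G., Dimension-free bounds for chasing convex functions. In *Conference on Learning Theory*, 2020. arXiv:2005.14058.

Arora, S., Hazan, E. and Kale, S., The multiplicative weights update method: A meta-algorithm and applications. *Theory Comput.*, 2012, **8**, 121–164.

Bansal, N., Gupta, A., Krishnaswamy, R., Pruhs, K., Schewior, K. and Stein, C., A 2-competitive algorithm for online convex optimization with switching costs. In *APPROX/RANDOM*, 2015.

Bergh, J. and Löfström, J., *Interpolation Spaces: An Introduction*, 1976 (Springer: Berlin).

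Boyd, S. and Doyle, J., Comparison of peak and RMS gains for discrete-time systems. *Syst. Control Lett.*, 1987, **9**, 1–6.

Calderón, A.P., Intermediate spaces and interpolation, the complex method. *Studia Math.*, 1964, **24**, 113–190.

Davis, M.H.A. and Norman, A.R., Portfolio selection with transaction costs. *Math. Oper. Res.*, 1990, **15**(4), 676–713.

Emschwiller, M., Petit, B. and Bouchaud, J.-P., 2019. Optimal multi-asset trading with linear costs: A mean-field approach. arXiv:1905.04821.

Friedman, J. and Linial, N., On convex body chasing. *Discrete Comput. Geom.*, 1993, **9**(3), 293–321.

Gârleanu, N. and Pedersen, L.H., Dynamic trading with predictable returns and transaction costs. *J. Finance*, 2013, **68**(6), 2309–2340.

Liu, D., Analytical solutions of optimal portfolio rebalancing. *Quant. Finance*, 2019, **19**(4), 683–697.

Liu, H., Optimal consumption and investment with transaction costs and multiple risky assets. *J. Finance*, 2004, **59**(1), 289–338.

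Possamaï, D., Soner, H.M. and Touzi, N., Homogenization and asymptotics for small transaction costs: The multidimensional case. *Commun. Partial Differ. Equ.*, 2015, **40**(11), 2005–2046.

Sellke, M., Chasing convex bodies optimally. In *ACM-SIAM Symposium on Discrete Algorithms*, 2020. arXiv:1905.11968.

Soner, H.M. and Touzi, N., Homogenization and asymptotics for small transaction costs. *SIAM J. Control Optim.*, 2013, **51**(4), 2893–2921.

## Technical appendix

**THEOREM 2.3** *The band rule has long-run cost at most $\Lambda$, and every strategy has long-run cost at least $\rho^{-2/3}\Lambda$.*

*Proof* Baskets with $a_j=0$ contribute nothing to $\Lambda$ and are never traded by the band rule. For the others, $y_j-\theta_j$ is a Brownian motion with variance rate $a_j$, reflected in $[-w_j,w_j]$. Its stationary law is uniform and its trading rate is $a_j/(2w_j)$. So the long-run cost of basket $j$ is

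$$\frac{w_j^2}{6k}+\frac{\gamma_ja_j}{2w_j}=\frac{w_j^2}{2k}.$$

The pathwise argument of Theorem 2.1(a) gives the upper bound.

For the lower bound we use the classical one-dimensional verification function (see Soner and Touzi 2013), with the reduced costs $\bar\gamma_j=\gamma_j/\rho$. Put $\bar w_j=\rho^{-1/3}w_j$. For $a_j>0$, define the even $C^2$ function $\Phi_j$ by $\Phi_j(0)=0$ and

$$\Phi_j'(z)=\bar\gamma_j\Big(\frac{3z}{2\bar w_j}-\frac{z^3}{2\bar w_j^3}\Big)\ \text{ for }|z|\le\bar w_j,\qquad\Phi_j'(z)=\bar\gamma_j\operatorname{sign}z\ \text{ otherwise}.$$

For $a_j=0$ put $\Phi_j=0$. Direct substitution gives

$$|\Phi_j'|\le\bar\gamma_j,\qquad\frac{a_j}2\Phi_j''(z)+\frac{z^2}{2k}\ge\frac{\bar w_j^2}{2k}.$$

Take a strategy with finite long-run cost, and let $z_{j,t}=u_j^\top V(x_t-\theta_t)$. Itô's formula yields

$$\mathbb E\left[\int_0^T\frac{z_{j,t}^2}{2k}\,dt+\bar\gamma_j\int_{[0,T]}|u_j^\top V\,dx_t|\right]\ge\frac{T\bar w_j^2}{2k}-\bar\gamma_j\,\mathbb E|z_{j,T}|.$$

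Sum over $j$. By (3) and (4), the left side is at most the expected cost of the strategy up to time $T$.

Since the long-run cost is finite, $\int_0^T\mathbb E\sum_jz_{j,t}^2\,dt=O(T)$. Hence $\mathbb E\sum_jz_{j,T}^2$ stays bounded along some sequence $T\to\infty$. Dividing by $T$ along this sequence gives the lower bound $\sum_j\bar w_j^2/(2k)=\rho^{-2/3}\Lambda$. ∎

**THEOREM 4.1** *Algorithm 2 returns a basket system with inflation at most $Cq^2$.*

For a matrix $Z$, write $|Z|$ for its entrywise absolute value, $\|Z\|_{\rm op}$ for its Euclidean operator norm, and $\|Z\|_*$ for the sum of its singular values. We use the standard inequalities

$$\|YZ\|_*\le\|Y\|_{\rm op}\|Z\|_*,\qquad|\operatorname{tr}(Y^\top Z)|\le\|Y\|_{\rm op}\|Z\|_*.$$

The difficulty is that costs involve $|Z|$, whose norm can be far larger than that of $Z$. The first lemma controls it through corner submatrices. It is a weighted, non-Toeplitz version of the bound of Boyd and Doyle (1987) on the absolute sum of an impulse response by its Hankel singular values.

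**LEMMA A1** *Give each row $a$ and each column $b$ of a finite matrix $Z$ a positive label, $\pi(a)$ or $\pi(b)$. Suppose that for every $\tau>0$ the two submatrices*

$$\{\pi(a)\ge\tau\ge\pi(b)\}\qquad\text{and}\qquad\{\pi(a)\le\tau\le\pi(b)\}$$

*have $\|\cdot\|_*$ at most $M$. Then $\|\,|Z|\,\|_{\rm op}\le8M$.*

*Proof* It suffices to bound $y^\top|Z|x$ for Euclidean unit vectors $y,x$ with positive entries. Divide $[0,2]$ into intervals $I_a$ of length $y_a^2$, one per row, and $I_b$ of length $x_b^2$, one per column. Arrange them together in nondecreasing order of their labels. For $z\in[0,2]$ define

$$Y_z(a,b)=\frac{\operatorname{length}\big(I_a\cap(2z-I_b)\big)}{y_ax_b}.$$

This is the matrix of inner products between two orthonormal families in $L^2(\mathbb R)$, so $\|Y_z\|_{\rm op}\le1$. Its entries are nonnegative, so the same bound holds after changing signs or deleting entries. Also

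$$\int_0^2Y_z(a,b)\,dz=\frac{y_ax_b}2.$$

Let $\tau$ be the label of an interval containing $z$. If $Y_z(a,b)>0$, then $z$ is the midpoint of an interior point of $I_a$ and an interior point of $I_b$. Hence $\tau$ lies between $\pi(a)$ and $\pi(b)$, and $(a,b)$ belongs to one of the two submatrices. Applying the trace inequality to each submatrix gives

$$\sum_{a,b}|Z_{ab}|\,Y_z(a,b)\le2M.$$

Integrating over $z\in[0,2]$ gives $\frac12y^\top|Z|x\le4M$. ∎

Now fix $\lambda$ and work in the coordinates of Section 4.1.

**LEMMA A2** *Let $\mathcal T$ be a finite subset of $\{s_02^l:l\in\mathbb Z\}$, where $s_0>0$. Let $\psi_s$ be either $G_s^2(I-G_s)$ for all $s$, or $G_s(I-G_s)^2$ for all $s$. Let $\Psi$ be the matrix obtained by stacking the blocks $\psi_s$, $s\in\mathcal T$, vertically. Then*

$$\|\,|\Psi|\,\|_{\rm op}\le136q+\tfrac12.$$

*Proof* Put $G_s^0=s(sI+\widetilde D)^{-1}$, and define $\psi_s^0$ and $\Psi^0$ from it in the same way. We proceed in three steps.

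*Step 1: the two resolvents differ by low rank.* If $y=G_sz$, then $y\in\widetilde X$ and $(sI+\widetilde V)y-sz\in\widetilde X^\perp$. Hence

$$y-G_s^0z\in(sI+\widetilde D)^{-1}\big(\operatorname{range}(\widetilde V-\widetilde D)+\widetilde X^\perp\big),$$

a subspace of dimension at most $q$. Both $G_s$ and $G_s^0$ are symmetric with eigenvalues in $[0,1]$, so their difference has operator norm at most 1. Therefore

$$\|G_s-G_s^0\|_*\le q.\tag{A1}$$

*Step 2: the stacked matrices are bounded.* Fix $\nu>0$ and write $\zeta_s=s/(s+\nu)$. Then $\zeta_s(1-\zeta_s)\le2(\zeta_{2s}-\zeta_s)$, so $\sum_{s\in\mathcal T}\zeta_s(1-\zeta_s)\le2$. Both $\zeta^4(1-\zeta)^2$ and $\zeta^2(1-\zeta)^4$ are at most $\frac{27}{256}\zeta(1-\zeta)$ on $[0,1]$. Since $27/128<1/4$ and $\psi_s$ vanishes on $\widetilde X^\perp$,

$$\|\Psi\|_{\rm op}\le\tfrac12,\qquad\|\Psi^0\|_{\rm op}\le\tfrac12.\tag{A2}$$

*Step 3: the corners of $Z=\Psi-\Psi^0$ are small.* Label every row of block $s$ by $s$, and label column $i$ by $\widetilde D_{ii}$. Write $Z_s=\psi_s-\psi_s^0$. For all $s,\tau>0$,

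$$G_\tau(I-G_s)=\frac\tau s\,G_s(I-G_\tau).\tag{A3}$$

Indeed, on an eigenvector $z_l$ both sides act as $\tau\nu_l/((\tau+\nu_l)(s+\nu_l))$, and on $\widetilde X^\perp$ both vanish. The same identity holds for $G^0$.

Write $\psi_s=\chi_s(I-G_s)$, where $\chi_s$ is a product of two factors, each equal to $G_s$ or $I-G_s$. Define $\chi_s^0$ correspondingly. By (A3),

$$Z_sG_\tau^0=\psi_s(G_\tau^0-G_\tau)+\frac\tau s\Big[\chi_sG_s(I-G_\tau)-\chi_s^0G_s^0(I-G_\tau^0)\Big].\tag{A4}$$

The bracket is a difference of two products of four contractions. Replacing one factor at a time and using (A1), its $\|\cdot\|_*$ is at most $4q$.

Stack (A4) over $s\in\mathcal T$ with $s\ge\tau$. By (A1) and (A2), the stack of first terms has $\|\cdot\|_*$ at most $q/2$. Since $\sum\tau/s\le2$, the stack of second terms has $\|\cdot\|_*$ at most $8q$.

On the columns with $\widetilde D_{ii}\le\tau$, the diagonal matrix $G_\tau^0$ has entries at least $1/2$. Restricting to these columns and dividing by those entries shows that the first corner of $Z$ has $\|\cdot\|_*$ at most $17q$.

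For the second corner, write $\psi_s=\chi_s'G_s$, where $\chi_s'$ is again a product of two such factors. By (A3),

$$Z_s(I-G_\tau^0)=\psi_s(G_\tau-G_\tau^0)+\frac s\tau\Big[\chi_s'(I-G_s)G_\tau-\chi_s'^{\,0}(I-G_s^0)G_\tau^0\Big].$$

Stack this over $s\le\tau$, where $\sum s/\tau\le2$. The entries of $I-G_\tau^0$ are at least $1/2$ on the columns with $\widetilde D_{ii}\ge\tau$. The same estimates give the bound $17q$.

Lemma A1 now gives $\|\,|Z|\,\|_{\rm op}\le136q$. Since $\Psi^0$ has nonnegative entries, $|\Psi|\le|Z|+\Psi^0$ entrywise, and (A2) completes the proof. ∎

**LEMMA A3** *The vectors (8) are well defined and satisfy (2). Their loads satisfy (10), and*

$$\sum_j\|u_j\|\,|u_j^\top Vx|\le\sum_ig_ic_i|x_i|,\qquad x\in X.\tag{A5}$$

*Proof* Let $\varphi(t)=30e^{3t}/(1+e^t)^6$ and $\epsilon=(\ln2)/n$. Then

$$\kappa(\nu)=\frac{\epsilon}{1+1/(2n)}\sum_{s\in\mathcal S}\varphi\big(\ln(s/\nu)\big).$$

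The function $\varphi$ has integral 1, is unimodal, and is at most $1/2$. Its superlevel sets are intervals, so its Riemann sum over any full grid of step $\epsilon$ is within $\epsilon/2\le1/(2n)$ of 1.

For $\nu=\nu_l$, the grid points missing from $\mathcal S$ have $|t|>\ln(4n)$. Since $\varphi(t)\le30e^{-3|t|}$, they contribute at most

$$\frac{60}{(4n)^3}\cdot\frac{\epsilon}{1-e^{-3\epsilon}}\le\frac1n.$$

It follows that $1-2/n\le\kappa(\nu_l)\le1$, so (8) is well defined.

All the vectors (8) lie in $\widetilde X$. Put $f_j=W\tilde u_j$, so that $u_j^\top Vx=f_j^\top\tilde x$ for $x\in X$. Because $WG_s=s(\Pi-G_s)$, the first family in (8) has

$$f_{s,i}=\sqrt{\omega s}\;G_s(I-G_s)^2e_i.$$

Its contribution to $\sum_j\tilde u_jf_j^\top$ is

$$\omega\sum_{s\in\mathcal S}G_s^3(I-G_s)^3=\sum_l\kappa(\nu_l)z_lz_l^\top.$$

The second family contributes $\sum_l(1-\kappa(\nu_l))z_lz_l^\top$. The total is $\Pi$, which proves (2). Inequality (A5) follows from $|f_j^\top\tilde x|\le\sum_i|f_{j,i}|\,c_i|x_i|/v_i$ and (9).

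Finally, with absolute values taken entrywise,

$$\sum_i\lambda_ig_i=\sum_j(v^\top|\tilde u_j|)(v^\top|f_j|).$$

As $v$ and $z_l$ are unit vectors, the second family contributes at most $\sum_l(1-\kappa(\nu_l))\le2$. Since the matrices involved are symmetric, the first family contributes

$$\omega\sum_{s\in\mathcal S}\big\langle\,|G_s^2(I-G_s)|\,v,\ |G_s(I-G_s)^2|\,v\,\big\rangle.$$

Split $\mathcal S$ into $n$ geometric progressions of ratio 2. By Cauchy–Schwarz and Lemma A2, the sum over each progression is at most $(136q+\frac12)^2$. Since $n\omega\le30\ln2<21$, we obtain (10). ∎

*Proof of Theorem 4.1* In each round of Algorithm 2 we have $\lambda_i\ge1/(2n)$ and $\lambda_i\ge p_i/2$. So (10) gives

$$g_i\le2nK,\qquad\sum_ip_ig_i\le2K.$$

Since $e^t\le1+2t$ on $[0,1]$, the sum $\sum_i\exp(\Gamma_i/(2nK))$ grows by a factor of at most $1+2/n$ per round. It starts at $n$. After $N\ge n\ln n$ rounds, therefore,

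$$\frac{\max_i\Gamma_i}N\le\frac{2nK}N\Big(\ln n+\frac{2N}n\Big)\le6K.$$

Pooling the baskets and dividing them by $\sqrt N$ averages the identities (2) and the inequalities (A5) over the rounds. The output is thus a basket system with inflation at most $6K\le2.4\times10^6\,q^2$. ∎

**THEOREM 4.2** *There is an $r$-factor model with a random target path whose hindsight cost is at most $1+\delta$, while every rule has expected cost at least $r-\delta$.*

*Proof* Put $\alpha=r/(2\delta)$, and choose an integer $L\ge1+r\alpha/\delta$. There are $r$ consecutive phases, and phase $j$ lasts $L^{j-1}$ dates. Let $T$ be the total number of dates, and take $k_t=1$.

Index the assets by $\sigma\in\{-1,1\}^r$, and give each a cost rate of 1. Let $b_j$ be the vector with entries $b_j(\sigma)=\sigma_j$, and set

$$V=\frac\delta TI+\sum_{j=1}^r\frac\alpha{L^{j-1}}\,b_jb_j^\top.$$

Draw $\sigma^*$ uniformly from $\{-1,1\}^r$. During phase $j$, the target is the equally weighted portfolio of the assets that agree with $\sigma^*$ in their first $j$ coordinates. Thus $b_j^\top\theta_t$ is zero before phase $j$ and equals $\sigma_j^*$ from then on.

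In hindsight, buy one unit of asset $\sigma^*$ at the first date and hold it. The trade costs 1. The squared Euclidean distance from the target is at most 1, so the diagonal part of $V$ costs at most $\delta/2$ in total. Factor $j$ contributes only before phase $j$, on at most $L^{j-1}/(L-1)$ dates. All the factors together therefore cost at most $r\alpha/(2(L-1))\le\delta/2$.

Now take any rule that does not see the future. Let $y$ be its value of $b_j^\top x$ just before phase $j$. This is independent of $\sigma_j^*$, so $\mathbb E|y-\sigma_j^*|\ge1$.

Let $\Delta$ be the smallest value of $|b_j^\top x_t-\sigma_j^*|$ during phase $j$. The tracking cost in that phase is at least $\alpha\Delta^2/2$. Because $|b_j^\top z|\le\|z\|$, the trading cost in that phase is at least $|y-\sigma_j^*|-\Delta$. Since $\alpha\Delta^2/2-\Delta\ge-1/(2\alpha)$, the expected cost of the phase is at least $1-1/(2\alpha)$. Summing over the $r$ phases gives $r-\delta$. ∎
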